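\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\LSR}{\mathsf{LSR}}

\title{Constant-Factor Sensor Selection in Gaussian Graphical Models:\\
Walk-Sums and Level-Set Separators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of observing $k$ variables of a Gaussian graphical model so as to minimize the total variance that remains. To our knowledge, the best approximation ratio for this objective was $k+1$, even for Gaussian free fields. We give a deterministic polynomial-time $14$-approximation for every {\em walk-summable} model, with no condition on the graph and no violation of the budget. For the largest remaining variance we obtain the ratio $2+\epsilon$. A constant ratio for the total variance persists when the sensors are noisy or confined to given locations. For the last problem walk-summability is a sharp boundary: if the walk-summability parameter may exceed one by any fixed amount, every constant ratio is NP-hard. The algorithms rest on linear inequalities for conditional variances, which come from {\em local separators} formed by level sets of walk-sums.
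\end{abstract}

\section{Introduction}

A Gaussian graphical model often describes many more variables than can be measured. One then observes a small set of them and predicts the others. Choosing the set with the least mean squared prediction error is the {\em subset selection} problem for Gaussian Markov random fields \citep{MS12}. The same problem appears as variance minimization in active learning on graphs \citep{JH12}, as leader selection in consensus networks \citep{PB10}, as group current-flow closeness in network analysis \citep{LPSYZ19}, and as the choice of columns for a Nystr\"om approximation \citep{FL24}.

The problem is NP-hard already for Gaussian free fields, whose precision matrices are grounded graph Laplacians \citep{MS12}. In that case the error is supermodular, so the greedy algorithm obtains a $1-1/e$ fraction of the best possible {\em decrease} of the error. This says little about the error itself when a good set removes almost all of the variance, which is the situation in which sensors are most useful. Whether the error can be approximated within a constant factor using $k$ sensors has, to our knowledge, remained open.

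We answer this question for walk-summable models. In structure learning, \citet{ATW11} use the fact that, in a walk-summable model, a conditional covariance is the sum over the walks that avoid the conditioning set. The effect of conditioning can therefore be read off from a separator in a small part of the graph. They use such local separators to certify that an edge is absent. We use separators of a different kind, level sets of walk-sums, to certify that a part of the graph needs a sensor, and to put a price on leaving it without one.

\subsection{Summary of Results}

We have three sets of results. First, for all walk-summable models we approximate the total conditional variance within the factor $14$ (Theorem~\ref{thm:sum}) and the largest conditional variance within $2+\epsilon$ (Theorem~\ref{thm:max}). Second, we obtain a constant factor for noisy sensors at restricted locations (Theorem~\ref{thm:restricted}). Third, we show that, unless P${}={}$NP, the total variance has no approximation scheme, and the second result fails as soon as walk-summability is relaxed (Theorems~\ref{thm:apx} and~\ref{thm:sharp}).

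The main routine is {\em level-set rounding} ($\LSR$), shown in Algorithm~\ref{alg:lsr}. Write $\sigma(v|S)$ for the variance of $X_v$ given $X_S$. The routine receives a fractional placement $y$ of $k$ sensors and a target variance $c_v$ for each node. It first finds a set $T$ that meets the targets up to a constant and has no redundant member. It then uses the regression coefficients on $T$ to share the mass of $y$ among the members of $T$. Finally, it deletes members that have received less than one unit until the budget is met. Either the result is within a constant of the targets, or the routine finds a linear inequality that every actual placement satisfies and $(y,c)$ violates. The ellipsoid method then proposes a new pair $(y,c)$.

\begin{algorithm}[t]
\caption{$\LSR(y,c;\theta,\theta')$, with thresholds $\theta>\theta'>2$.}
\label{alg:lsr}
\begin{algorithmic}[1]
\STATE Start from $T=\{v:c_v=0\}$. As long as possible, add a node $v$ with $\sigma(v|T)>\theta c_v$ or remove a node $s$ with $\sigma(s|T\setminus s)<\theta'c_s$.
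\STATE For $s\in T$, let $r_s=\sigma(s|T\setminus s)$, let $h_s(v)$ be the coefficient of $X_s$ in $\mathbb E[X_v|X_T]$, and let $Y_s=\sum_u y_u|h_s(u)|$. If for some $s\in T$ and $v\in V$ the inequality
\begin{equation}\label{eq:cut}
c_v\ \ge\ r_s\Big(|h_s(v)|-\sum_u y_u|h_s(u)|\Big)
\end{equation}
fails, return that inequality.
\STATE Set $\delta_s=(1-Y_s)_+$. Delete $(|T|-k)_+$ nodes from $T$ as in Lemma~\ref{lem:thin}, and return the rest.
\end{algorithmic}
\end{algorithm}

\subsection{Related Work}

\citet{MS12} prove NP-hardness, study the greedy algorithm for free fields, and give an approximation scheme for bounded treewidth. Supermodularity of the error holds for all attractive models \citep{FG13}. It underlies the greedy methods of \citet{CBP14}, \citet{LPSYZ19} and \citet{FL24}. Through \citet{NWF78}, it controls the decrease of the error, or the error attained with additional sensors. It does not give a constant ratio for the error with $k$ sensors. Indeed, Proposition~\ref{prop:greedy} shows that the greedy ratio on free fields can grow linearly with the number of nodes. \citet{LFJ14} develop convex relaxations for leader selection. For the largest variance, \citet{KMGG08} match the optimum under a submodularity assumption, but exceed the budget by a logarithmic factor.

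For an arbitrary covariance matrix, volume sampling gives the ratio $k+1$ \citep{DRVW06,DR10}. With $k'\ge k$ sensors, the error is at most $(k'+1)/(k'+1-k)$ times the optimum for $k$ sensors \citep{GS12}. The difficulty thus lies in keeping the budget, since the optimum can change by an arbitrary factor when one sensor is removed. With restricted locations, the general problem contains sparse regression \citep{N95}.

Walk-summability is due to \citet{MJW06}. \citet{KKMM20} use its connection with diagonal dominance and effective resistance for structure learning, and Lemma~\ref{lem:coef}(b,c) is of the kind found there. We also borrow several techniques. Filtering by fractional cost and then closing facilities follows the $k$-median algorithm of \citet{CGTS02}, and Theorem~\ref{thm:max} parallels the $k$-center algorithm of \citet{HS85}. Those algorithms serve each client from one facility. Here a node can be predicted well by many distant sensors together, so the metric arguments do not apply. Local maximization of a determinant is familiar from rank-revealing factorizations \citep{GE96}. Rounding inside the ellipsoid method goes back to \citet{CFLP00}.

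\paragraph{Paper Outline}
Section~\ref{sec:model} defines the problem and the separators. Section~\ref{sec:main} states the guarantees and Section~\ref{sec:nec} the lower bounds. Section~\ref{sec:impl} treats leader selection and Nystr\"om approximation, and Section~\ref{sec:concl} lists what remains open. The proofs are in the appendices.

\section{Preliminaries and System Model}\label{sec:model}

\subsection{Sensor Selection in Gaussian Graphical Models}

Let $V=\{1,\dots,p\}$, and let $X$ be a centered Gaussian vector with precision matrix $J\succ0$ and covariance $\Sigma=J^{-1}$. The edges of the model are the pairs $i\ne j$ with $J_{ij}\neq0$. Let $\overline R$ have zero diagonal and off-diagonal entries $|J_{ij}|/\sqrt{J_{ii}J_{jj}}$. The model is {\em walk-summable} if $\|\overline R\|<1$ in spectral norm. Equivalently, the matrix $\underline J$, obtained from $J$ by replacing each off-diagonal entry with $-|J_{ij}|$, is positive definite. The class includes all attractive models (those with $J=\underline J$), all tree models and all strictly diagonally dominant models \citep{MJW06}.

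We put $\sigma(v|S)=\Var(X_v|X_S)$, which is zero for $v\in S$. An instance consists of $J$, weights $w_v\ge0$, a set $C\subseteq V$ of candidate locations and a budget $k$. A set $S$ is {\em feasible} if $S\subseteq C$ and $|S|\le k$. The objectives are
\[
f(S)=\sum_{v\in V}w_v\,\sigma(v|S),\qquad f_\infty(S)=\max_{v\in V}w_v\,\sigma(v|S).
\]
Their minima over feasible sets are $\OPT$ and $\OPT_\infty$.

Noisy sensors are a special case. To allow the measurement of $X_i$ with independent Gaussian noise of variance $\nu_i>0$, add that measurement as a new candidate node $i'$ of weight zero. This adds $(x_i-x_{i'})^2/\nu_i$ to the quadratic forms of both $J$ and $\underline J$, so walk-summability is preserved.

\subsection{Level-Set Separators}

A walk-summable model can be rescaled so that $J$ is strictly diagonally dominant (Appendix~\ref{app:norm}), and we work in that scaling. For $T\subseteq V$ and $s\in T$, define $h_s\in\mathbb R^V$ and $r_s>0$ by
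\begin{equation}\label{eq:hr}
\mathbb E[X_v|X_T]=\sum_{s\in T}h_s(v)X_s,\qquad r_s=\sigma(s|T\setminus s).
\end{equation}
The coefficient $h_s(v)$ is the sum over the walks from $v$ that first meet $T$ at $s$.

\begin{definition}[Level-Set Separator]
For $0\le\tau<1$, the {\em separator of $s$ at level $\tau$} is the set $\{u:|h_s(u)|\le\tau\}$. The {\em cell} of $s$ is $B_s=\{u:|h_s(u)|>1/2\}$.
\end{definition}

The local separators of \citet{ATW11} block the paths of length at most $\gamma$, and leave an error of order $\|\overline R\|^\gamma/(1-\|\overline R\|)$. For free fields $\|\overline R\|$ can be arbitrarily close to one. Level-set separators measure locality by the weight of the walks in place of their length. The resulting bounds do not depend on $\|\overline R\|$.

\section{Guarantees for Level-Set Rounding}\label{sec:main}

\subsection{Assumptions}

\begin{enumerate}
\item[(A1)] {\bf Input:} The entries of $J$ and $w$ are rational. Running times are measured in the length of the input.
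\item[(A2)] {\bf Walk-summability:} $\|\overline R\|<1$. No gap below one is required.
\end{enumerate}
Nothing is assumed about degrees, girth, treewidth, signs of the edges or the condition number.

\subsection{Approximation of the Prediction Error}

\begin{theorem}[Total Variance]\label{thm:sum}
Assume (A1), (A2) and $C=V$. A deterministic polynomial-time algorithm finds a set $S$ with $|S|\le k$ and $f(S)\le14\,\OPT$.
\end{theorem}

\begin{theorem}[Largest Variance]\label{thm:max}
Assume (A1), (A2) and $C=V$. For every fixed $\epsilon>0$, a deterministic polynomial-time algorithm finds a set $S$ with $|S|\le k$ and $f_\infty(S)\le(2+\epsilon)\OPT_\infty$.
\end{theorem}

The proofs are in Appendix~\ref{app:round}.

\medskip\noindent{\bf Remarks:}
\begin{enumerate}
\item {\bf Comparison with volume sampling:} The ratio $k+1$ of \citet{DRVW06} is proved against the best rank-$k$ approximation, and it is tight for that benchmark. We compare with the best set of $k$ nodes, through the inequalities~\eqref{eq:cut}.
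\item {\bf Comparison with greedy methods:} Neither theorem uses supermodularity of $f$, and both allow edges of either sign.
\item {\bf Computation:} Theorem~\ref{thm:max} uses only the first step of $\LSR$. Theorem~\ref{thm:sum} also uses the ellipsoid method, and we have not tried to make it fast.
\end{enumerate}

\paragraph{Proof Outline}
(i) The walks from a node to $T$ have total absolute weight at most one, so the shares $Y_s$ add up to at most $k$. (ii) If all sensors lie in the separator of $s$ at level $\tau$, then node $v$ retains variance at least $r_s(|h_s(v)|-\tau)$. This gives~\eqref{eq:cut}. (iii) The marginal model on $T$ is again diagonally dominant. Hence many nodes can be deleted together at a cost comparable to the sum of their separate costs, and~\eqref{eq:cut} pays for that sum.

\subsection{Noisy Sensors and Restricted Locations}

\begin{theorem}[Restricted Locations]\label{thm:restricted}
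Assume (A1) and (A2), and let $C\subseteq V$ be arbitrary. A deterministic polynomial-time algorithm finds a feasible set $S$ with $f(S)\le 15000\,\OPT$. In particular, this holds for noisy sensors.
\end{theorem}

The proof is in Appendix~\ref{app:restricted}, and the constant is not optimized. A node of $T$ may now be unobservable. We replace it with a group of sensors in its cell, chosen to intercept the walks that return to it.

\section{Necessary Conditions for Approximation}\label{sec:nec}

We next ask whether the conclusion can be strengthened, whether the hypothesis can be weakened, and whether the greedy algorithm would have sufficed.

\begin{theorem}[No Approximation Scheme]\label{thm:apx}
Unless P${}={}$NP, $f$ has no polynomial-time approximation scheme. This holds even for $C=V$, unit weights, and attractive models on cubic graphs with $\|\overline R\|=3/4$.
\end{theorem}

\begin{theorem}[Sharpness of Walk-Summability]\label{thm:sharp}
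Fix $\epsilon>0$ and $\rho\ge1$. With arbitrary candidate sets, it is NP-hard to approximate $f$ within the factor $\rho$ on models with $\|\overline R\|\le1+\epsilon$.
\end{theorem}

\begin{proposition}[Failure of Greedy Selection]\label{prop:greedy}
For every odd $p\ge3$ there is a free field on a tree with $p$ variables, unit weights, $C=V$ and $k=2$, on which greedy minimization of $f$ returns a set $S$ with $f(S)>(p-1)\OPT$.
\end{proposition}

The proofs are in Appendix~\ref{app:nec}. The two reductions adapt those of \citet{MS12} and \citet{N95}.

\section{Implications for Leader Selection and Nystr\"om Approximation}\label{sec:impl}

Let $L$ be the Laplacian of a connected graph with positive edge weights, and let $L_{-S}$ be $L$ without the rows and columns in $S$. Noise-free leader selection minimizes $\tr(L_{-S}^{-1})$ over $1\le|S|\le k$. Group current-flow closeness is $p$ divided by this trace. Noise-corrupted leader selection, with gains $\beta_s>0$, minimizes $\tr\big((L+\sum_{s\in S}\beta_se_se_s^\top)^{-1}\big)$.

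\begin{corollary}
Noise-free leader selection and maximum group current-flow closeness can be approximated within the factor $14$ in polynomial time. Noise-corrupted leader selection can be approximated within a constant factor. If $\Sigma^{-1}$ is walk-summable, the Nystr\"om error $\tr(\Sigma-\Sigma_{VS}\Sigma_{SS}^{-1}\Sigma_{SV})$ can be minimized over $|S|\le k$ within the factor $14$.
\end{corollary}

\begin{proof}
Try each node $z$ as the first leader. The matrices $L_{-z}$ and $L+\beta_ze_ze_z^\top$ are precision matrices of attractive models. With budget $k-1$, apply Theorem~\ref{thm:sum} to the first, and Theorem~\ref{thm:restricted} to the second with noise variances $1/\beta_s$ for $s\ne z$. The Nystr\"om error is $f(S)$ with unit weights.
\end{proof}

\section{Conclusion}\label{sec:concl}

Walk-summability was known to make inference and structure learning tractable. We have shown that it also makes sensor selection approximable within a constant factor, and that with restricted locations the threshold $\|\overline R\|=1$ is sharp. We have not determined the best constants. Our results also leave open whether a constant ratio is possible for arbitrary covariance matrices when every node can be observed.

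\appendix

\section{Walk-Sum Bounds on Conditional Variances}

\subsection{Normalization}\label{app:norm}

Let $D=\diag(J)$. By (A2), $\underline J^{-1}=D^{-1/2}\big(\sum_{l\ge0}\overline R^{\,l}\big)D^{-1/2}$, so $u=\underline J^{-1}\mathbf 1$ is a positive rational vector. Replace $X_i$ with $X_i/u_i$ and $w_i$ with $w_iu_i^2$. The objectives are unchanged. The new precision matrix $(u_iJ_{ij}u_j)$ is strictly diagonally dominant, because $\underline Ju=\mathbf 1$. In Appendices A--C we therefore assume
\[
\kappa_i:=J_{ii}-\sum_{j\ne i}|J_{ij}|>0\qquad(i\in V).
\]
With $\zeta_{ij}=-\sgn J_{ij}$, the quadratic form of $J$ is
\begin{equation}\label{eq:energy}
\En(\psi):=\psi^\top J\psi=\sum_{i<j}|J_{ij}|(\psi_i-\zeta_{ij}\psi_j)^2+\sum_i\kappa_i\psi_i^2 .
\end{equation}
Given $X_S$, the other variables have precision matrix $J_{V\setminus S,V\setminus S}$. Hence, for $a\in\mathbb R^V$,
\begin{equation}\label{eq:var}
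\Var(a^\top X|X_S)=\max\big\{(a^\top\psi)^2/\En(\psi):\ \psi\ne0,\ \psi_S=0\big\},
\end{equation}
where the maximum is read as zero if $S=V$.

\subsection{Regression Coefficients as Walk-Sums}

Put $W_{ij}=-J_{ij}/J_{ii}$ for $i\ne j$, and $W_{ii}=0$. The weight $\phi(\omega)$ of a walk $\omega$ is the product of the entries of $W$ along it. The rows of $(|W_{ij}|)$ sum to less than one. Thus $|\phi(\omega)|$ is the probability that a Markov chain with killing, started at the first node of $\omega$, begins by following $\omega$.

\begin{lemma}[Regression Coefficients]\label{lem:coef}
Let $T\subseteq V$ be nonempty, let $K=\Sigma_{TT}^{-1}$, and define $h_s,r_s$ by~\eqref{eq:hr}.
\begin{enumerate}
\item[(a)] $\sum_{s\in T}|h_s(v)|\le1$ for every $v$. In particular, the cells $B_s$ are disjoint.
\item[(b)] $Jh_s$ vanishes outside $T$, and $(Jh_s)_t=K_{ts}$ for $t\in T$. The matrix $K$ is diagonally dominant with $K_{ss}=1/r_s$. Hence $K\preceq2\diag(1/r_s)$.
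\item[(c)] Let $d(u,v)=\min_\pm\Var(X_u\pm X_v)$. Then $|h_s(v)|\,d(s,v)\le\sigma(v|T)$ for $s\in T$ and $v\in V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U=V\setminus T$. On $T$, the vector $h_s$ is the indicator of $s$. On $U$ it equals
\[
-J_{UU}^{-1}J_{Us}=(I-W_{UU})^{-1}W_{Us}=\sum_{l\ge0}W_{UU}^l W_{Us}.
\]
So $h_s(v)$ is the sum of $\phi(\omega)$ over the walks from $v$ to $s$ that meet $T$ only at their last node. Over all $s$, these walks describe disjoint events for the Markov chain. This proves (a).

The same formula gives $(Jh_s)_U=0$. It also shows that $(Jh_s)_T$ is column $s$ of the Schur complement $J_{TT}-J_{TU}J_{UU}^{-1}J_{UT}=K$. Since $K$ is the precision matrix of $X_T$, we have $K_{ss}=1/r_s$. By (a),
\[
\sum_{t\in T\setminus s}|K_{st}|
\le\sum_{u\ne s}|J_{su}|\sum_{t\in T\setminus s}|h_t(u)|
\le\sum_{u\ne s}|J_{su}|\big(1-|h_s(u)|\big)
\le J_{ss}+\sum_{u\ne s}J_{su}h_s(u)=K_{ss}.
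\]
Thus $K$ and $2\diag(K)-K$ are both diagonally dominant, which proves (b).

Part (c) is trivial if $v\in T$ or $h_s(v)=0$. Otherwise let $K'$ be the precision matrix of $X_{T\cup v}$, so that $|K'_{vs}|=|h_s(v)|/\sigma(v|T)$. By (b), $K'$ is diagonally dominant. Expanding its form as in~\eqref{eq:energy} gives $K'\succeq|K'_{vs}|\,bb^\top$ for one of the vectors $b=e_v\pm e_s$. Therefore $d(s,v)\le b^\top(K')^{-1}b\le1/|K'_{vs}|$.
\end{proof}

\subsection{Variance behind a Level-Set Separator}

The next proof uses the elementary step behind the Stroock--Varopoulos inequality \citep{V85}.

\begin{lemma}[Energy between Levels]\label{lem:level}
Let $g:[-1,1]\to\mathbb R$ be odd, continuous and piecewise linear. Then
\[
\En(g\circ h_s)\le\frac1{r_s}\int_0^1g'(t)^2\,dt .
\]
\end{lemma}

\begin{proof}
The function $G(x)=\int_0^xg'(t)^2dt$ is odd. By Cauchy--Schwarz,
\[
(g(a)-g(b))^2\le(a-b)(G(a)-G(b)).
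\]
Apply this to each edge term of~\eqref{eq:energy} with $a=h_s(i)$ and $b=\zeta_{ij}h_s(j)$, and to each node term with $a=h_s(i)$ and $b=0$. Since $g$ and $G$ are odd, the sum of these inequalities is $\En(g\circ h_s)\le(G\circ h_s)^\top Jh_s$. Now $Jh_s$ vanishes outside $T$, and $G\circ h_s$ vanishes on $T\setminus s$. Only the term $G(1)K_{ss}=G(1)/r_s$ remains.
\end{proof}

\begin{lemma}[Separator Inequalities]\label{lem:sep}
Let $s\in T$, $v\in V$ and $x=|h_s(v)|$. For every $O\subseteq V$,
\begin{equation}\label{eq:sep}
\sigma(v|O)\ge r_s\Big(x-\max_{o\in O}|h_s(o)|\Big),
\end{equation}
where an empty maximum is zero. Moreover,
\begin{equation}\label{eq:own}
\sigma(v|T)\ge r_s\,x(1-x).
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau$ be the maximum in~\eqref{eq:sep}. We may assume $x>\tau$. Take the odd function with $g(t)=\min\{(t-\tau)_+,\,x-\tau\}$ for $t\ge0$. The vector $\psi=g\circ h_s$ vanishes on the separator at level $\tau$, which contains $O$. Also $|\psi_v|=x-\tau$, and Lemma~\ref{lem:level} gives $\En(\psi)\le(x-\tau)/r_s$. Now~\eqref{eq:sep} follows from~\eqref{eq:var}.

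For~\eqref{eq:own} we may assume $0<x<1$. Take the odd function with $g(t)=\min\{t/x,\,(1-t)/(1-x)\}$ for $t\ge0$. As $g(0)=g(1)=0$, the vector $\psi=g\circ h_s$ vanishes on $T$. Also $|\psi_v|=1$, and $\int_0^1g'^2=1/x+1/(1-x)=1/(x(1-x))$. Apply Lemma~\ref{lem:level} and~\eqref{eq:var} again.
\end{proof}

\section{Analysis of Level-Set Rounding}\label{app:round}

\subsection{From Rounding to Approximation}

To a feasible set $O$ associate the point $z(O)=(y,c)$, where $y$ is the indicator of $O$ and $c_v=\sigma(v|O)$. A linear inequality in $(y,c)$ is {\em valid} if all these points satisfy it. By~\eqref{eq:sep}, the inequality~\eqref{eq:cut} is valid for every choice of $T$, $s$ and $v$.

\begin{lemma}[Round or Cut]\label{lem:roc}
Suppose that a polynomial-time routine, given rational $y,c\ge0$ with $\sum_uy_u\le k$, returns either a valid inequality violated by $(y,c)$ or a feasible set $S$ with $f(S)\le\rho\,w^\top c$. Then $f$ can be approximated in polynomial time within any fixed factor $\rho'>\rho$.
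\end{lemma}

\begin{proof}
For a number $\mu$, let $P_\mu$ be the convex hull of the points $z(O)$ with $O$ feasible and $f(O)\le\mu$. Its vertices have polynomial encoding length. Given a separation oracle for such a polytope, the ellipsoid method finds a point of it, or reports that it is empty, in polynomial time \citep[Section 6.4]{GLS88}.

We answer a query $(y,c)$ by first checking $y,c\ge0$, $\sum_uy_u\le k$ and $w^\top c\le\mu$, and then calling the routine. Any violated inequality separates $(y,c)$ from $P_\mu$. If the routine returns a set, we stop. If the ellipsoid method outputs a point of $P_\mu$, we call the routine on that point, and it must return a set. So we either obtain a feasible set of value at most $\rho\mu$ or learn that $\OPT>\mu$.

Start from $S=\emptyset$. While $f(S)>0$, run this procedure with $\mu=f(S)/\rho'$. If it shows $\OPT>\mu$, output $S$. Otherwise replace $S$ with the new set, which multiplies $f(S)$ by at most $\rho/\rho'<1$. If $f(S)$ reaches zero, output $S$. All values of $f$ are rationals of polynomial length, so there are polynomially many rounds.
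\end{proof}

\subsection{Filtering}

\begin{lemma}[Filtering]\label{lem:filter}
Fix $\theta>\theta'>0$, and let each $c_v$ be a nonnegative rational or $+\infty$. Step~1 of $\LSR$ stops in polynomial time with a set $T$ such that
\begin{equation}\label{eq:net}
\sigma(v|T)\le\theta c_v\quad(v\in V),\qquad r_s\ge\theta'c_s\quad(s\in T).
\end{equation}
\end{lemma}

\begin{proof}
The conditions~\eqref{eq:net} say that no move is available. Nodes with $c_v=0$ are never removed, and nodes with $c_v=\infty$ are never added. Consider
\[
\Phi(T)=\det\Sigma_{TT}\Big/\prod_{s\in T:\,c_s>0}\big(\sqrt{\theta\theta'}\,c_s\big).
\]
Adding $v$ multiplies $\det\Sigma_{TT}$ by $\sigma(v|T)$. Hence each move multiplies $\Phi$ by more than $\sqrt{\theta/\theta'}$. On the other hand, $|\log\Phi(T)|$ is bounded by a polynomial in the encoding length of $J$ and $c$.
\end{proof}

\subsection{Thinning}

\begin{lemma}[Thinning]\label{lem:thin}
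Let $\theta>\theta'>2$ and $y,c\ge0$. Suppose that $T$ satisfies~\eqref{eq:net} and that~\eqref{eq:cut} holds for all $s\in T$ and $v\in V$. For every integer $m$ with $0\le m\le\sum_{s\in T}\delta_s$, one can find in polynomial time a set $T'\subseteq T$ with $|T'|=|T|-m$ and
\begin{equation}\label{eq:thin}
f(T')\le\Big(\theta+\frac{(1+\theta)\theta'}{\theta'-2}\Big)\,w^\top c .
\end{equation}
\end{lemma}

\begin{proof}
For $m=0$ take $T'=T$. Assume $m\ge1$, let $T_+=\{s\in T:\delta_s>0\}$, and put $t_s=\delta_sr_s$. Since $\delta_s\le1$, we have $m\le|T_+|$.

{\em Step 1: the separate costs.} Let $s\in T_+$ and $x=|h_s(v)|$. Inequality~\eqref{eq:cut} reads
\[
t_s\le c_v+r_s(1-x).
\]
For $v=s$ this is $\delta_sr_s\le c_s$, so $\delta_s\le1/\theta'$ by~\eqref{eq:net}. For general $v$, multiply by $x^2$ and use~\eqref{eq:own} to get $t_sx^2\le x\,(c_v+\sigma(v|T))$. Summing over $s$, Lemma~\ref{lem:coef}(a) and~\eqref{eq:net} give
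\begin{equation}\label{eq:separate}
\sum_{s\in T_+}t_sh_s(v)^2\le(1+\theta)c_v .
\end{equation}

{\em Step 2: the joint cost.} For $A\subseteq T$, the covariance of $X_A$ given $X_{T\setminus A}$ is $K_{AA}^{-1}$. Writing $h_A(v)=(h_s(v))_{s\in A}$, the law of total variance gives
\begin{equation}\label{eq:drop}
\sigma(v|T\setminus A)=\sigma(v|T)+h_A(v)^\top K_{AA}^{-1}h_A(v).
\end{equation}
Let $M$ be the matrix on $T_+$ with entries $\sqrt{t_st_{s'}}\,K_{ss'}$. Its trace is $\sum_s\delta_s\ge m$. By Lemma~\ref{lem:coef}(b), $M\preceq2\diag(\delta_s)$, so its eigenvalues $\lambda_i$ lie in $(0,2/\theta']$. Their elementary symmetric polynomials satisfy
\begin{equation}\label{eq:esym}
m\,e_m(\lambda)=\sum_{|I|=m-1}\Big(\prod_{i\in I}\lambda_i\Big)\sum_{j\notin I}\lambda_j\ \ge\ m\Big(1-\frac2{\theta'}\Big)e_{m-1}(\lambda).
\end{equation}

Choose $A\subseteq T_+$ of size $m$ with probability $\det M_{AA}/e_m(\lambda)$. We use a standard identity for this volume sampling \citep[see][]{RK20}. For a vector $b$, the sum of the $m\times m$ principal minors of $M+\eta bb^\top$ does not depend on the orthonormal basis. Differentiate it at $\eta=0$, once in the standard basis and once in an eigenbasis $(q_i)$ of $M$. This gives
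\[
\sum_{|A|=m}\det(M_{AA})\,b_A^\top M_{AA}^{-1}b_A=\sum_i(q_i^\top b)^2\,e_{m-1}\big((\lambda_j)_{j\ne i}\big)\le\|b\|^2e_{m-1}(\lambda).
\]
Take $b_s=\sqrt{t_s}\,h_s(v)$. Then $b_A^\top M_{AA}^{-1}b_A$ is the last term of~\eqref{eq:drop}. By~\eqref{eq:separate} and~\eqref{eq:esym}, its expectation is at most $(1+\theta)c_v/(1-2/\theta')$. Multiplying~\eqref{eq:drop} by $w_v$ and summing shows that $T'=T\setminus A$ satisfies~\eqref{eq:thin} in expectation.

{\em Step 3: derandomization.} We use conditional expectations, as in \citet{DR10}. Let $Q=\sum_vw_vh_{T_+}(v)h_{T_+}(v)^\top$, so that $f(T\setminus A)-f(T)=\tr(Q_{AA}K_{AA}^{-1})$. With all matrices indexed by $T_+$,
\[
\det\big(\diag(\xi_s)+\diag(t_s)(K+\eta Q)\big)=\sum_{A\subseteq T_+}\Big(\prod_{s\notin A}\xi_s\Big)\det(M_{AA})\big(1+\eta\tr(Q_{AA}K_{AA}^{-1})+O(\eta^2)\big).
\]
Setting $\xi_s=0$ keeps the sets that contain $s$, and setting $t_s=0$ keeps those that do not. Set all other $\xi_s$ equal to one variable $\xi$. The expectation of $f(T\setminus A)-f(T)$, given any such decisions of positive probability, is the ratio of the coefficients of $\xi^{|T_+|-m}\eta$ and $\xi^{|T_+|-m}$. These are computed by interpolation in rational arithmetic. Decide the nodes one at a time without increasing this expectation.
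\end{proof}

\subsection{Proof of Theorem~\ref{thm:sum}}

Run $\LSR$ with $\theta=3.75$ and $\theta'=3.74$, on an input with $y,c\ge0$ and $\sum_uy_u\le k$. Any inequality returned in Step~2 is valid. Suppose that none is returned. By Lemma~\ref{lem:coef}(a),
\begin{equation}\label{eq:shares}
\sum_{s\in T}Y_s=\sum_uy_u\sum_{s\in T}|h_s(u)|\le k .
\end{equation}
Hence $\sum_s\delta_s\ge(|T|-k)_+$, and Lemma~\ref{lem:thin} applies with $m=(|T|-k)_+$. The output has at most $k$ nodes, and the constant in~\eqref{eq:thin} is $3.75+4.75\cdot3.74/1.74<13.96$. Apply Lemma~\ref{lem:roc} with $\rho=13.96$ and $\rho'=14$. \qed

\subsection{Proof of Theorem~\ref{thm:max}}

We may take $\epsilon$ rational. Given $\mu>0$, set $c_v=\mu/w_v$, with $c_v=\infty$ if $w_v=0$. Apply Lemma~\ref{lem:filter} with $\theta=2+\epsilon/2$ and $\theta'=2+\epsilon/4$. Then $f_\infty(T)\le\theta\mu$.

Suppose that a feasible set $O$ has $f_\infty(O)\le\mu$. For $s\in T$ we have $\sigma(s|O)\le c_s<r_s/2$. By~\eqref{eq:sep} with $v=s$, the set $O$ meets the cell $B_s$. The cells are disjoint, so $|T|\le|O|\le k$.

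Thus either $T$ is feasible and has value at most $\theta\mu$, or $\OPT_\infty>\mu$. The last paragraph of the proof of Lemma~\ref{lem:roc}, applied to $f_\infty$ with $\rho=\theta$ and $\rho'=2+\epsilon$, completes the proof. \qed

\section{Restricted Locations}\label{app:restricted}

We construct a routine for Lemma~\ref{lem:roc}. Given $(y,c)$, first check the inequalities
\begin{equation}\label{eq:lip}
c_u\le2c_v+2d(u,v)\qquad(u,v\in V).
\end{equation}
They are valid, because $X_u=(X_u\pm X_v)\mp X_v$ and conditioning does not increase variance. Next run Steps~1 and~2 of $\LSR$ with $\theta=41$ and $\theta'=40$. The set $T$ need not lie in $C$. Whenever a checked inequality fails, the routine returns it, so from now on we assume that none fails.

Give each $s\in T$ the allowance $j_s=\max\{1,\lfloor Y_s\rfloor\}$. With $y(B)=\sum_{u\in B}y_u$, we have
\begin{equation}\label{eq:allow}
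j_s\le Y_s+\delta_s,\qquad y(B_s)\le2Y_s\le4j_s .
\end{equation}
We now choose a set $F_s\subseteq B_s\cap C$ with $|F_s|\le j_s$. If $s\in C$, we take $F_s=\{s\}$.

\subsection{Covering the Returning Walks}

Fix $s\in T\setminus C$. For $Z\subseteq B_s\cap C$, let $\Gamma(Z)=1/\sigma\big(s\,|\,Z\cup(V\setminus B_s)\big)$. Let $\Omega(Z)$ be the set of walks of positive length from $s$ to $s$ whose interior nodes lie in $U=B_s\setminus(Z\cup s)$. By the Schur complement formula,
\[
\Gamma(Z)=J_{ss}-J_{sU}J_{UU}^{-1}J_{Us}=J_{ss}\Big(1-\sum_{\omega\in\Omega(Z)}\phi(\omega)\Big).
\]
Leaving out the walks of negative weight, define
\[
\widetilde\Gamma(Z)=J_{ss}\Big(1-\sum_{\omega\in\Omega(Z)}\phi(\omega)_+\Big).
\]

\begin{lemma}[Coverage Surrogate]\label{lem:cover}
The function $\widetilde\Gamma$ is nondecreasing, submodular and computable in polynomial time. It satisfies $0<\widetilde\Gamma\le\Gamma\le2\widetilde\Gamma$.
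\end{lemma}

\begin{proof}
Up to a constant, $\widetilde\Gamma(Z)/J_{ss}$ is the total weight of the positive walks in $\Omega(\emptyset)$ that meet $Z$. This is a coverage function, so it is nondecreasing and submodular. Since $\phi_+=(\phi+|\phi|)/2$, the function $\widetilde\Gamma$ is the average of the Schur complement above and the same Schur complement of $\underline J$, so it is computable.

The walks in $\Omega(Z)$ describe disjoint events, so $\sum|\phi(\omega)|\le1$. The negative walks therefore have total absolute weight at most $1-\sum\phi(\omega)_+$. This gives $0\le\Gamma-\widetilde\Gamma\le\widetilde\Gamma$. Finally, $\Gamma>0$.
\end{proof}

Build $F_s$ from the empty set by $j_s$ greedy steps for $\widetilde\Gamma$ on $B_s\cap C$, stopping early if no candidate remains. Put $\gamma_s=\widetilde\Gamma(F_s)$. By submodularity, the marginal gain at $F_s$ of any remaining candidate is at most each of the $j_s$ greedy gains, and hence at most $\gamma_s/j_s$. For every feasible $O$ it follows that
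\[
\frac1{\sigma(s|O)}\le\Gamma(O\cap B_s)\le2\widetilde\Gamma\big(F_s\cup(O\cap B_s)\big)\le2\gamma_s\Big(1+\frac{|O\cap B_s|}{j_s}\Big).
\]
Since $1/(1+x)\ge(9-x)/25$ for $x\ge0$, the inequality
\[
c_s\ge\frac{9-y(B_s)/j_s}{50\,\gamma_s}
\]
is valid, with $B_s$, $j_s$ and $\gamma_s$ regarded as constants. The routine checks it as well. If it holds, then~\eqref{eq:allow} gives $c_s>0$ and
\begin{equation}\label{eq:gamma}
\Gamma(F_s)\ge\gamma_s\ge\frac1{10c_s}.
\end{equation}

\subsection{Combining the Cells}

The bound~\eqref{eq:gamma} treats the separator $V\setminus B_s$ as observed. The next lemma removes that assumption for all cells at once.

\begin{lemma}[Removing the Separators]\label{lem:local}
Let $T'\subseteq T$ and $F=\bigcup_{s\in T'}F_s$. For all real numbers $(a_s)_{s\in T'}$,
\[
\Var\Big(\sum_{s\in T'}a_sX_s\,\Big|\,X_F\Big)\le40\sum_{s\in T'}a_s^2c_s .
\]
\end{lemma}

\begin{proof}
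Let $\psi$ vanish on $F$, and let $\En_s(\psi)$ be the sum of the terms of~\eqref{eq:energy} that involve a node of $B_s$. We claim that
\begin{equation}\label{eq:local}
\psi_s^2\le20c_s\,\En_s(\psi)\qquad(s\in T').
\end{equation}
If $s\in C$, then $\psi_s=0$. Otherwise put $b=|\psi_s|$ and $\chi_i=(2|h_s(i)|-1)_+$, and let $\psi'_i$ be the median of $\psi_i$, $b\chi_i$ and $-b\chi_i$. Then $\psi'_s=\psi_s$, and $\psi'$ vanishes on $F_s\cup(V\setminus B_s)$. By~\eqref{eq:var} and~\eqref{eq:gamma},
\[
\En(\psi')\ge b^2/(10c_s).
\]
The median is $1$-Lipschitz in the maximum norm, and here it is odd in $\psi_i$. Therefore
\[
(\psi'_i-\zeta_{ij}\psi'_j)^2\le(\psi_i-\zeta_{ij}\psi_j)^2+b^2(\chi_i-\chi_j)^2
\]
on every edge. Also $|\psi'_i|\le|\psi_i|$, and the terms of $\En(\psi')$ that do not involve $B_s$ are zero. Let $g(t)=\sgn(t)(2|t|-1)_+$, so that $\chi=|g\circ h_s|$. Lemma~\ref{lem:level} and~\eqref{eq:net} give
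\[
\sum_{i<j}|J_{ij}|(\chi_i-\chi_j)^2\le\En(g\circ h_s)\le\frac2{r_s}\le\frac1{20c_s}.
\]
Hence $\En(\psi')\le\En_s(\psi)+b^2/(20c_s)$, which proves~\eqref{eq:local}.

The cells are disjoint, so $\sum_s\En_s(\psi)\le2\En(\psi)$. By~\eqref{eq:local} and Cauchy--Schwarz,
\[
\Big(\sum_sa_s\psi_s\Big)^2\le40\Big(\sum_sa_s^2c_s\Big)\En(\psi).
\]
The lemma follows from~\eqref{eq:var}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:restricted}}

Let $m=(\sum_{s\in T}j_s-k)_+$. By~\eqref{eq:shares} and~\eqref{eq:allow}, $m\le\sum_s\delta_s$. Lemma~\ref{lem:thin} gives $T'\subseteq T$ with $|T'|=|T|-m$ and $f(T')\le86\,w^\top c$. The routine returns $F=\bigcup_{s\in T'}F_s$. Every allowance is at least one, so $|F|\le\sum_{s\in T}j_s-m\le k$, and $F$ is feasible.

Let $h'_s$ be the regression coefficients for $T'$. Split $X_v$ into $\sum_sh'_s(v)X_s$ and a residual of variance $\sigma(v|T')$. By Lemma~\ref{lem:local},
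\[
\sigma(v|F)\le2\sigma(v|T')+80\sum_{s\in T'}h'_s(v)^2c_s .
\]
By~\eqref{eq:lip} and Lemma~\ref{lem:coef}(a,c), applied to $T'$,
\[
\sum_{s\in T'}h'_s(v)^2c_s\le2c_v\sum_{s\in T'}h'_s(v)^2+2\sum_{s\in T'}h'_s(v)^2d(s,v)\le2c_v+2\sigma(v|T').
\]
Thus $f(F)\le162f(T')+160\,w^\top c\le14092\,w^\top c$. Apply Lemma~\ref{lem:roc} with $\rho'=15000$. \qed

\section{Proofs of the Necessary Conditions}\label{app:nec}

\subsection{Proof of Theorem~\ref{thm:apx}}

Maximum independent set in cubic graphs has no approximation scheme unless P${}={}$NP \citep{AK00}. Let $H$ be a cubic graph on $V$ with adjacency matrix $A_H$, and put $J=I-A_H/4$. Let $a$ be the independence number of $H$, which we may treat as known by trying all values, and put $k=p-a$. Observing the complement of a maximum independent set gives $\OPT\le a$.

For a feasible $S$, let $U=V\setminus S$ and let $e(U)$ be the number of edges inside $U$. The variance $\sigma(v|S)$ is the sum over closed walks at $v$ inside $U$, and all weights are positive. Keeping the walks of lengths zero and two gives $f(S)\ge|U|+e(U)/8$. Since $|U|\ge a$, the bound $f(S)\le(1+\epsilon)a$ forces $e(U)\le8\epsilon a$. Deleting one end of each such edge leaves an independent set of size at least $(1-8\epsilon)a$. \qed

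\subsection{Proof of Theorem~\ref{thm:sharp}}

It is NP-complete to decide whether $k$ members of a given family of triples cover a ground set of size $3k$ \citep{GJ79}. Take independent standard Gaussians $Z_1,\dots,Z_{3k}$, $N_0$, and $N_e$ for each triple $e$. For a rational $\eta>0$ with $\rho(k+1)\eta^2<1$, consider the variables
\[
X_0=\sum_{i=1}^{3k}Z_i+\eta N_0,\qquad X_e=\sum_{i\in e}Z_i+\eta N_e .
\]
The candidates are the triples. Node $0$ has weight one and all other nodes have weight zero. If a cover exists, then $\OPT\le(k+1)\eta^2<1/\rho$. Otherwise every feasible set misses some element $i$. Then $Z_i$ is independent of the observations and of $X_0-Z_i$, so $\OPT\ge1$.

It remains to reduce $\|\overline R\|$. Let $J$ be the precision matrix of this model. For each node $v$ add a copy $X_v+N'_v/\sqrt\Lambda$, with new independent standard noises $N'_v$. The copies have weight zero and are not candidates, so $f$ is unchanged on feasible sets. The new precision matrix is
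\[
\begin{pmatrix}J+\Lambda I&-\Lambda I\\-\Lambda I&\Lambda I\end{pmatrix}.
\]
Its matrix $\overline R$ is the sum of a weighted matching with entries at most one and a matrix with entries at most $|J_{uv}|/\Lambda$. Choosing an integer $\Lambda\ge\sum_{u,v}|J_{uv}|/\epsilon$ of polynomial length gives $\|\overline R\|\le1+\epsilon$. \qed

\subsection{Proof of Proposition~\ref{prop:greedy}}

Write $p=2N+1$. Join a grounded root to node $0$ by an edge of resistance $\Lambda>N$. Join node $0$ to nodes $1$ and $2$ by edges of resistance one. Attach $N-1$ leaves to each of $1$ and $2$ by edges of resistance $\eta$, forming two clusters. In the free field, the increments along the edges are independent, with variances equal to the resistances.

As $\eta\to0$, we have $f(\{0\})\to2N$, while for $v$ in either cluster
\[
f(\{v\})\to\frac{\Lambda}{\Lambda+1}+N\Big(1+\frac{\Lambda}{\Lambda+1}\Big)=2N+\frac{\Lambda-N}{\Lambda+1}>2N .
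\]
For small $\eta$, the greedy algorithm therefore begins with node $0$. Its second choice leaves one cluster unobserved, so its error tends to $N$. In contrast, $f(\{1,2\})\to1/(2+1/\Lambda)<1/2$. The ratio exceeds $2N=p-1$ for small $\eta$. \qed

\end{document}
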